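# A Sharp Lower Bound and an Interfacial Origin of Instability for Degree-Dependent Jacobians on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To monitor a networked system, one needs to know where it will first lose stability. A recent mean-field theory offers three possibilities, each tied to a spectral outlier: a node of lowest degree, a node of highest degree, or the whole network. We test this picture for large networks with a fixed degree distribution. Our Jacobians have degree-dependent entries and cooperative coupling, and hubs are either absent or strongly damped. On configuration models in which every degree present has positive frequency, we prove an explicit min–max lower bound on the rightmost eigenvalue. The bound is the exact edge of the spectral bulk, and no outlier to its right is localized. Under an explicit condition the bound is attained. Examples satisfying this condition reveal a further origin of instability: the interface between a core of one degree and a shell of another. When these two degrees are at least three and do not percolate, the leading eigenvector concentrates on the interface, and the finite-size correction has order $(\ln N)^{-1/\zeta}$ with an explicit, continuously varying $\zeta$. For a family containing the mean-field epidemic and regulatory Jacobians, we also find the threshold on Barabási–Albert networks in closed form, at sufficiently strong damping. Comparing the two network models shows that no formula in the degree sequence alone is asymptotically exact on both.

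## I. Introduction

Since May's work [1], the stability of large systems has been studied through the rightmost eigenvalue $\lambda_{\max}$ of a random Jacobian. Meena *et al.* [2] argued that nonlinear dynamics ties the entries of this matrix to the node degrees; see also [3]. Their Dynamic Jacobian Ensemble, in the form used by Dawn, Ghosh, Meena, Rogers and Hens [4], is

$$J_{ij}=-(\beta+\chi d_i^{\mu})\delta_{ij}+A_{ij}d_i^{\nu}d_j^{\rho}.\tag{1}$$

Working at large mean degree, Ref. [4] concluded that an outlier always decides stability. To leading order, its threshold for $\beta$ is

$$\beta_c\approx\max\Big\{\max_i(-\chi d_i^\mu),\ -\chi\langle d\rangle^\mu+\langle d\rangle^{1+\nu+\rho}\Big\}.\tag{2}$$

The first term describes a mode localized at an extremal degree, and the second a delocalized mode.

Other work suggests that more can happen at fixed degree. Cavity equations locate delocalized outliers through the growth rate of a non-backtracking recursion [5,6]. Tapias *et al.* [7] detect localized top eigenvalues numerically, from the loss of positivity of cavity fields. Rare regions produce Lifshitz tails [8], which can absorb the outlier of the Anderson model on a random regular graph [9]. On the regular tree these tails come from homogeneous balls and are doubly exponential [10–12]. A support edge for irregular configuration graphs is computed in [13], and Ref. [14] gives a min–max formula for the edge on the universal cover of a fixed graph. Without damping, hubs control the edge of sparse Erdős–Rényi graphs [15].

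In (1), a node's degree sets both its local dynamics and its number of branches. These two effects can favour different degrees, so the most dangerous region need not be homogeneous. Here we find that region for cooperative couplings and damped hubs.

On the configuration model with a fixed degree distribution, Theorem 1 gives the bulk edge, which depends on at most two degrees. Theorem 2 excludes localized outliers to its right and gives a sufficient condition for the edge to decide stability. Under that condition and a non-percolation hypothesis, Theorem 3 gives the finite-size correction, the spectral tail and the leading eigenvector in the nondegenerate cases. The one-degree case behaves as Refs. [9–12] would suggest. The general formula and the two-degree case, whose tail is only singly exponential, appear to be new. Theorem 4 solves the Barabási–Albert example of [4] above an explicit damping strength.

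We borrow Lifshitz's rare-region argument [8], the Bethe Hessian [16], and the use of edge orientations to bound eigenvalues [17].

## II. Variational Method for the Dynamical Spectral Edge

### A. Jacobian matrices with degree-dependent entries

For the dynamics $\dot x_i=f(x_i)+\sum_jA_{ij}g(x_i)h(x_j)$, the heterogeneous mean-field approximation makes each stationary value a function of degree. The resulting Jacobian is [2,4]

$$J_{ij}=a_{d_i}\delta_{ij}+A_{ij}\,b_{d_i}c_{d_j}.\tag{3}$$

Our theorems concern this matrix. We assume *cooperative* coupling, $w_d:=b_dc_d>0$, and write $a_i$ for $a_{d_i}$, and so on. Then $J$ is diagonally similar to

$$\tilde J_{ij}=a_i\delta_{ij}+A_{ij}\sqrt{w_iw_j}.$$

An eigenvector will mean a unit eigenvector $v$ of $\tilde J$. Its *weight* $v_i^2$ is the product of the corresponding left and right eigenvector entries of $J$.

In this section $A$ comes from the configuration model, a uniform pairing of half-edges. Edges are counted with multiplicity and loops count twice. We assume that the empirical degree distribution converges to $(p_d)$, and that its mean converges to $\langle d\rangle=\sum_d dp_d<\infty$. All degrees must lie in $\mathcal D=\{d\ge1:p_d>0\}$, which excludes planted exceptional nodes. Put

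$$q_d=dp_d/\langle d\rangle,\qquad \kappa=\sum_dq_d(d-1).$$

We allow $\kappa=\infty$. If $\mathcal D$ is infinite, we assume that *hubs are damped*:

$$a_d+t\,d\,w_d\to-\infty\quad\text{as }d\to\infty,\text{ for every fixed }t>0.\tag{4}$$

For (1), this holds when $\chi>0$ and $\mu>\max(0,1+\nu+\rho)$.

We write "whp" for "with probability tending to one as $N\to\infty$". If $\sum_i d_i^2=O(N)$, the pairing is simple with probability bounded away from zero [18], so whp statements also hold for uniform simple graphs. Positive constants $c,C$ depend on the model and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### B. The threshold and its quadratic form

Define

$$\lambda_*=\min_{0<s\le1}\ \max_{d\in\mathcal D}\Lambda_d(s),\qquad \Lambda_d(s)=a_d+w_d\Big[(d-1)s+\frac1s\Big].\tag{5}$$

In cavity language, $\Lambda_d(s)\le\lambda$ says that a node receiving $d-1$ fields of size at most $s$ transmits a field of size at most $s$.

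By (4), only finitely many degrees compete near any given $s$. The maximum is strictly convex and diverges as $s\to0$, so it has a unique minimizer $\sigma$. Call a degree, or a node of that degree, *active* if $\Lambda_d(\sigma)=\lambda_*$. Let $k\le D$ be the smallest and largest active degrees, and set $\alpha_d=(d-1)\sigma^2$. Since $\Lambda_d'(\sigma)$ has the sign of $\alpha_d-1$, minimality gives

$$\alpha_k\le1,\qquad\text{and}\qquad \alpha_D\ge1\ \text{ if }\sigma<1.\tag{6}$$

Conversely, by convexity, these conditions identify the minimizer. Deleting all degrees except $k$ and $D$ therefore leaves (5) unchanged. We single out two nondegenerate cases.

*Pure edge.* Here $\sigma<1$ and $k=D$. Then $\alpha_D=1$ and $\lambda_*=a_D+2w_D\sqrt{D-1}$, the spectral edge on the $D$-regular tree.

*Interfacial edge.* Here exactly two degrees $3\le k<D$ are active, and $\alpha_k<1<\alpha_D$. Then $\lambda_*>a_d+2w_d\sqrt{d-1}$ for every $d$, so no regular tree attains $\lambda_*$.

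Put $z_d=(\lambda_*-a_d)/w_d$ and define $\sigma_d$ by

$$z_d=(d-1)\sigma+1/\sigma_d.$$

Then $0<\sigma_d\le\sigma$, with equality exactly for active degrees. With $\psi_i=\sqrt{w_i}\,v_i$,

$$v^T(\lambda_*-\tilde J)v=Q(\psi):=\sum_iz_i\psi_i^2-\psi^TA\psi.$$

We first remove the hubs. By (4), there is $\Delta\ge\max(2,D)$ such that $z_d\ge2d/\sigma$ for $d>\Delta$. Call nodes of degree above $\Delta$ hubs. Deleting them leaves a graph $G'$ with adjacency matrix $A'$ and degrees $d_i'$. On each deleted edge, with hub end $j$, use $2|\psi_i\psi_j|\le\sigma\psi_i^2+\psi_j^2/\sigma$. This gives

$$Q(\psi)\ge Q'(\psi)+\tfrac12\sum_{\text{hubs}}z_i\psi_i^2,\qquad Q'(\psi):=\sum_{i\in G'}\Big[(d_i'-1)\sigma+\frac1{\sigma_i}\Big]\psi_i^2-\psi^TA'\psi.\tag{7}$$

The matrix of $Q'$ has norm at most a constant $K$.

On the edges of $G'$, use

$$2|\psi_i\psi_j|\le\sigma(\psi_i^2+\psi_j^2)+(\sigma^{-1}-\sigma)\min(\psi_i^2,\psi_j^2).$$

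Let $E(S)$ count the edges inside $S$, and let $S_t=\{i\in G':\psi_i^2>t\}$. Summing over edges yields

$$Q'(\psi)\ge(\sigma^{-1}-\sigma)\int_0^\infty\big(|S_t|-E(S_t)\big)\,dt.\tag{8}$$

In particular, $Q'$ is nonnegative on every induced tree.

### C. Bulk

**Theorem 1.** *Under the assumptions of Sec. II A, fix $\varepsilon>0$. There is $c_\varepsilon>0$ such that whp at least $c_\varepsilon N$ eigenvalues exceed $\lambda_*-\varepsilon$, while only $o(N)$ exceed $\lambda_*+\varepsilon$. Thus $\lambda_*$ is the right edge of the bulk, and $\lambda_{\max}\ge\lambda_*-o(1)$ in probability.*

*Proof.* Define a *droplet* to be the following rooted tree, of height $H=R+L$. Generations $0,\dots,R-1$ form the core and carry the label $D$. Generations $R,\dots,H$ form the shell and carry the label $k$. Outside the last generation, a node labelled $d$ has $d-1$ children. A copy of the droplet is an embedding in the network under which labels equal degrees.

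Let $M_n=\alpha_D^n$ for $n\le R$, and $M_n=\alpha_D^R\alpha_k^{n-R}$ for $n>R$. On a copy, take $\psi=\sigma^nf_n$ in generation $n$, with $f_n\ge0$, and take $\psi=0$ elsewhere. Active degrees satisfy $\sigma z_d=1+\alpha_d$, and extra edges can only decrease $Q(\psi)$. With $f_{-1}=f_{H+1}=0$, expansion therefore gives

$$\sigma Q(\psi)\le\sum_{n=0}^{H+1}M_n(f_n-f_{n-1})^2,\qquad\|\psi\|^2=\sum_{n=0}^HM_nf_n^2.\tag{9}$$

For $f_0=\dots=f_H=1$, this implies

$$\frac{\sigma Q(\psi)}{\|\psi\|^2}\le\frac1{\sum_{n=0}^R\alpha_D^n}+\frac{\alpha_k^{L+1}}{\sum_{n=0}^L\alpha_k^n}.\tag{10}$$

If $\alpha_k\le1\le\alpha_D$, the right side tends to zero as $R,L\to\infty$. By (6), the only other case is $\sigma=D=1$. There we use an isolated edge, on which a constant vector has $Q=0$.

By Lemma A(a) in Appendix A, a fixed droplet whp has linearly many disjoint, mutually non-adjacent copies. The min–max principle gives the first claim.

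On the span of the eigenvectors above $\lambda_*+\varepsilon$, we have $Q'(\psi)\le Q(\psi)\le-\varepsilon\|v\|^2$. So $Q'$ has at least as many eigenvalues below $-c\varepsilon$ as this span has dimensions. Fix $r$. If the ball of radius $r$ about $i$ in $G'$ is a tree, then (8) gives $[(K-Q')^r]_{ii}\le K^r$. By Lemma A(c), this applies to all but $o(N)$ nodes. Taking the trace bounds the number of these eigenvalues by

$$N\Big(\frac K{K+c\varepsilon}\Big)^r+o(N).$$

Now let $r\to\infty$. ∎

### D. Outliers

Define

$$\mathcal R=\sum_dq_d(d-1)\sigma_d\le\kappa\sigma.\tag{11}$$

**Theorem 2.** *Make the assumptions of Sec. II A.*

*(i) For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that whp every eigenvector with eigenvalue above $\lambda_*+\varepsilon$ satisfies $\sum_i|v_i|\ge c_\varepsilon\sqrt N$. Such a vector cannot have weight $1-o(1)$ on $o(N)$ nodes.*

*(ii) If $\sigma<1$ and $\mathcal R<1$, then $\lambda_{\max}\le\lambda_*$ whp. Hence $\lambda_{\max}\to\lambda_*$ in probability.*

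*Localized outliers: proof of (i).* Fix a small $\eta>0$. By Lemma A(b), there is $\delta>0$ such that whp $E(S)\le(1+\eta)|S|$ for every $S\subset G'$ with $|S|\le\delta N$.

Split the restriction of $\psi$ to $G'$ as $\phi+\phi'$, where $\phi$ keeps the nodes with $v_i^2>1/(\delta N)$. There are at most $\delta N$ of these, so (8) gives $Q'(\phi)\ge-C\eta$. Therefore

$$-\varepsilon\ge Q'(\psi)\ge-C\eta-C\|\phi'\|.$$

Taking $C\eta\le\varepsilon/2$ gives $\|\phi'\|\ge c\varepsilon$. Thus the entries with $|v_i|\le(\delta N)^{-1/2}$ carry weight at least $c\varepsilon^2$. Their absolute values sum to at least $c\varepsilon^2\sqrt{\delta N}$. ∎

*Delocalized outliers: proof of (ii).* For $d\le\Delta$, put $\hat\sigma_d=\sigma$ if $d$ is active. Otherwise choose $\hat\sigma_d\in(\sigma_d,\sigma]$, close enough to $\sigma_d$ that

$$\hat{\mathcal R}:=\sum_{d\le\Delta}q_d(d-1)\hat\sigma_d<1.$$

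Let $\hat Q$ be $Q'$ with $\hat\sigma_d$ in place of $\sigma_d$. We claim that $\hat Q\ge0$ whp.

If not, Perron–Frobenius gives a nonzero $\psi\ge0$ with $\hat Q\psi\le0$ entrywise. For a half-edge $u$ of $G'$ at node $j$, whose partner $\bar u$ is at node $i$, define

$$F_u=(\psi_j-\sigma\psi_i)_+.$$

Row $j$ of $\hat Q\psi\le0$ implies $\psi_j/\hat\sigma_j\le\psi_i+\sum_{u'}F_{\bar u'}$, where $u'$ runs over the other half-edges of $G'$ at $j$. Since $\hat\sigma_j\le\sigma$,

$$F_u\le\hat\sigma_j\sum_{u'}F_{\bar u'}.$$

Iterating gives $F_u\le W_\ell(u)\max F$. Here $W_\ell(u)$ is the sum of $\hat\sigma_{j_0}\cdots\hat\sigma_{j_{\ell-1}}$ over non-backtracking walks $j=j_0,\dots,j_\ell$ in $G'$ that do not start through $u$. Lemma B provides an $\ell$ for which whp every $W_\ell(u)<1$. Hence $F=0$.

A node maximizing $\psi$ cannot be isolated in $G'$, because its diagonal entry would be $1/\hat\sigma_j-\sigma>0$. Its half-edges have $F_u\ge(1-\sigma)\psi_j>0$. This contradiction proves the claim.

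Together with (7), the claim gives, whp and for all $\psi$,

$$Q(\psi)\ge c\sum_{i\text{ inactive}}z_i\psi_i^2\ge0.\tag{12}$$

This proves (ii). ∎

### E. Droplets and interfaces

At an interfacial edge, the mass $M_n$ grows exponentially through the core and decays exponentially through the shell. The trial vector in (10) therefore lives where the two meet. We now show that the true leading eigenvector also lives where the two degrees meet, and that the droplets above have optimal size up to constants.

Set

$$V(\varepsilon)=\begin{cases}\exp(\varepsilon^{-1/2})&\text{pure edge},\\ \varepsilon^{-\zeta}&\text{interfacial edge},\end{cases}\qquad \zeta=\frac{\ln(D-1)}{\ln\alpha_D}+\frac{\ln(k-1)}{\ln(1/\alpha_k)}.$$

**Theorem 3.** *In the setting of Sec. II A, suppose that the edge is pure or interfacial, that $\mathcal R<1$, and that the active nodes do not percolate:*

$$\sum_{d\text{ active}}q_d(d-1)<1.\tag{13}$$

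*Then the following hold whp.*

*(i) The gap $\varepsilon_N=\lambda_*-\lambda_{\max}$ satisfies*

$$\varepsilon_N\asymp\begin{cases}(\ln\ln N)^{-2}&\text{pure edge},\\(\ln N)^{-1/\zeta}&\text{interfacial edge}.\end{cases}$$

*(ii) For each sufficiently small fixed $\varepsilon$, the fraction of eigenvalues above $\lambda_*-\varepsilon$ lies between $e^{-V(c\varepsilon)}$ and $e^{-V(C\varepsilon)}$.*

*(iii) A leading eigenvector has weight $1-o(1)$ on $o(N)$ active nodes. No single node has weight above $C\varepsilon_N$.*

*(iv) At an interfacial edge, its total weights $P_k,P_D$ on the two active degrees satisfy*

$$\frac{P_D}{P_k}=\frac{w_k(1-\alpha_k)}{w_D(\alpha_D-1)}+o(1).$$

*For fixed $r$, its weight at distance greater than $r$ from all links joining degree $k$ to degree $D$ is at most $C(\alpha_k^r+\alpha_D^{-r})+o(1)$.*

The proof is in Appendix C. The interfacial tail in (ii) has the form familiar from a lattice of dimension $2\zeta$, although the network is locally a tree.

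## III. Applications

### A. Dynamic Jacobian Ensemble

We set $\beta=0$ in (1), so the limit of $\lambda_{\max}$ is the stability threshold $\beta_c$.

*Both extremal degrees at once.* Take $\mu=1$ and $\nu+\rho=-1$, as in the figures of [4]. Then

$$\Lambda_d(s)=-\chi d+s+\frac{s^{-1}-s}{d}.\tag{14}$$

Let $\chi<0$, and let the degrees be bounded, with minimum $k\ge3$ and maximum $D$. Suppose that

$$\kappa-\frac1\kappa<|\chi|kD<\sqrt{D-1}-\frac1{\sqrt{D-1}}.$$

This window is nonempty whenever $D>\kappa^2+1$.

Let $\sigma>0$ solve $\sigma^{-1}-\sigma=|\chi|kD$. Then $\Lambda_d(\sigma)=\sigma+|\chi|(d+kD/d)$ is maximal exactly at $d=k$ and $d=D$. Moreover,

$$(D-1)^{-1/2}<\sigma<1/\kappa\le1/(k-1).$$

So $\sigma$ is the minimizer in (5), the edge is interfacial, and $\mathcal R<1$. Theorem 2 gives

$$\beta_c=|\chi|(k+D)+\tfrac12\Big(\sqrt{\chi^2k^2D^2+4}-|\chi|kD\Big).$$

For example, take $(q_3,q_4,q_{50})=(0.25,0.745,0.005)$ and $\chi=-0.025$. Then $\kappa=2.98$, $\sigma=1/4$, and (13) holds. The threshold is $1.575$, whereas (2) gives $1.25$ and the best regular tree gives $1.53$. Here $\zeta\approx3.81$. In the limit, about $88\%$ of the eigenvector weight is on degree $50$ and $12\%$ is on degree $3$. None is on the most common degree.

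*Intermediate degrees.* Take $\mu=2$, $\nu+\rho=0$ and $\chi>0$ on an Erdős–Rényi graph of fixed mean degree. Conditioning on the degrees and discarding isolated nodes puts us in the setting of Sec. II A. Now

$$\Lambda_{d+1}(s)-\Lambda_d(s)=s-\chi(2d+1).$$

For $d\ge3$, condition (6) gives the following.

| Range of $1/\chi$ | Active degrees | $\lambda_*$ |
|---|---|---|
| $\big((2d-1)\sqrt{d-1},\ (2d+1)\sqrt{d-1}\big)$ | $d$ | $2\sqrt{d-1}-\chi d^2$ |
| $\big((2d+1)\sqrt{d-1},\ (2d+1)\sqrt d\big)$ | $d,\ d+1$ | $\chi(d^2-d-1)+1/[\chi(2d+1)]$ |

In both rows $\sigma\le(d-1)^{-1/2}$. Hence $\mathcal R<1$ and (13) hold for all large $d$, and $\beta_c=\lambda_*$. As $\chi$ decreases to zero, the system passes through infinitely many alternating pure and interfacial phases. For large $d$, the instability starts at degrees that are neither minimal, maximal nor typical.

*Barabási–Albert networks.* Fix $m\ge2$ and start from a complete seed graph on $m+1$ nodes. Each new node links to $m$ older nodes, drawn with probabilities proportional to degree and conditioned to be distinct. Two non-seed nodes of degree $m$ are never adjacent, so a different droplet is needed.

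We treat the family

$$a_d=-y_d,\qquad w_d=\omega/y_d,\qquad y_d=y_m+\tau(d-m),\qquad y_m,\tau,\omega>0.\tag{15}$$

Define $\xi>0$ and $\lambda_{\rm BA}$ by

$$\frac{m\tau}{y_m}\xi^2+\frac{\tau y_{m+1}}\omega\,\xi=1,\qquad\lambda_{\rm BA}=-y_m+\frac{m\omega\xi}{y_m}.\tag{16}$$

**Theorem 4.** *For the family (15) on a Barabási–Albert network, almost surely $\lambda_{\max}\le\lambda_{\rm BA}$ for all large $N$. If also $m\xi^2\le1$, then almost surely, for every $\varepsilon>0$, the fraction of eigenvalues above $\lambda_{\rm BA}-\varepsilon$ has positive lower limit. In that case $\lambda_{\max}\to\lambda_{\rm BA}$, and $\lambda_{\max}$ is not an outlier.*

*Proof.* Define $z_d$ and $Q$ using $\lambda_{\rm BA}$ in place of $\lambda_*$. Then $z_d=y_d(\lambda_{\rm BA}+y_d)/\omega$ is quadratic in $d$. By (16), $z_m=m\xi$ and $z_{m+1}=m\xi+1/\xi$. Hence

$$z_d=m\xi+\frac{d-m}\xi+\frac{\tau^2}\omega(d-m)(d-m-1).\tag{17}$$

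Order the seed nodes arbitrarily, direct each edge from its younger to its older end, and let $o_i$ be the out-degree of $i$. Expanding the squares shows that

$$Q(\psi)=\frac1\xi\sum_{i\to j}(\psi_j-\xi\psi_i)^2+\sum_i\Big[z_i-o_i\xi-\frac{d_i-o_i}\xi\Big]\psi_i^2.\tag{18}$$

Outside the seed, $o_i=m$, so the bracket is nonnegative by (17). The seed degrees diverge by Lemma D, and $z_d$ grows quadratically, so their brackets are eventually positive. This proves the upper bound.

A *clean tree* of height $H$ consists of a non-seed root of degree $m$ and its first $H$ generations of out-neighbours, all of which are non-seed nodes of degree $m+1$. Each non-root node has exactly one incoming edge. A clean tree is therefore an $m$-ary tree that no other edge enters. Distinct clean trees of height $H$ are disjoint and non-adjacent.

Put $\psi=\xi^n$ on generation $n$ of a clean tree, and zero elsewhere. Only the $m^{H+1}$ edges leaving the last generation contribute to (18). If $m\xi^2\le1$, then

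$$\frac{Q(\psi)}{\|\psi\|^2}=\frac{m\xi\,(m\xi^2)^H}{\sum_{n=0}^H(m\xi^2)^n}\le\frac{m\xi}{H+1}.$$

Lemma D supplies linearly many clean trees of each height, and the min–max principle finishes the proof. ∎

The ensemble with $\mu=1$, $\nu+\rho=-1$ and $\chi>0$ has $y_d=\chi d$ and $\omega=\tau=\chi$. Thus

$$\beta_c=-\chi m+\xi,\qquad \xi=\frac{\sqrt{\chi^2(m+1)^2+4}-\chi(m+1)}2,\qquad\text{for }\ \chi\ge\frac{m-1}{(m+1)\sqrt m}.\tag{19}$$

*A limit on degree-based prediction.* Keep these parameters, let $m\ge3$, and rewire the network by pairing its half-edges uniformly. The limiting degree distribution is $p_d=2m(m+1)/[d(d+1)(d+2)]$ for $d\ge m$ [19]. Since (14) now decreases in $d$, the rewired network has a pure edge at

$$\lambda_*=-\chi m+2\sqrt{m-1}/m.$$

The two networks have identical degree sequences. By Theorem 1 and (19), any prediction of $\lambda_{\max}$ from the degree sequence therefore errs, whp on at least one of them, by at least

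$$\frac{\sqrt{m-1}}m-\frac\xi2-o(1).\tag{20}$$

The constant is positive because $\xi\le m^{-1/2}$.

The low-degree example in Fig. 2 of [4] has $m=5$ and $\chi=0.3$. This lies in the range of (19), which begins at $0.2981\ldots$. For its rewiring,

$$q_d=\frac6{(d+1)(d+2)},\qquad \frac1{\sigma_d}=0.3\,d(d-4)+0.5.$$

Degrees $5$, $6$ and $7$ contribute less than $0.491$ to $\mathcal R$. For $d\ge8$ we have $(d-1)\sigma_d\le0.7$, and $\sum_{d\ge8}q_d=2/3$. Hence $\mathcal R<0.96$, and both thresholds are known exactly.

| Setting | $\beta_c$ |
|---|---|
| Leading-order prediction (2) | $-1.5$ |
| Barabási–Albert network, $N\to\infty$ | $-1.0546\ldots$ |
| Same degrees, rewired, $N\to\infty$ | $-0.7$ |

### B. Epidemic dynamics

For the endemic SIS state with infection rate $\beta$ and mean prevalence $\langle x\rangle>0$, the mean-field Jacobian of [4] has the form (15), with

$$y_d=1+\beta\langle x\rangle d,\qquad\omega=\beta.$$

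Equation (16) gives $\xi\le\omega/(\tau y_{m+1})$. Theorem 4 therefore determines its limiting rightmost eigenvalue whenever $\langle x\rangle y_{m+1}\ge\sqrt m$.

The leading-order prediction of [4] for the localized mode is $-y_m$. On a Barabási–Albert network the exact correction is $m\beta\xi/y_m$, which vanishes as $\beta\to\infty$. After rewiring, Theorem 1 forces a correction of at least $2\beta\sqrt{m-1}/y_m$, which tends to $2\sqrt{m-1}/m$.

### C. Regulatory network

The mean-field regulatory Jacobian of [4] has

$$y_d=x_d^\star=\beta+\gamma\big(1-1/\langle x\rangle\big)d,\qquad\omega=\gamma.$$

It belongs to (15) when $\gamma>0$, $\langle x\rangle>1$ and $x_m^\star>0$. If also $(1-1/\langle x\rangle)x^\star_{m+1}\ge\sqrt m$, then on a Barabási–Albert network

$$\lambda_{\max}\to-x_m^\star+m\gamma\xi/x_m^\star.$$

In this range the Jacobian is eventually stable if $(x_m^\star)^2>m\gamma\xi$. If the inequality is reversed, it has a positive fraction of unstable modes.

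## IV. Conclusion

For cooperative, degree-dependent Jacobians with damped hubs, the single-degree theory of localized instability has an exact replacement on the configuration models considered here. Two degrees always suffice to determine the bulk edge, and two can be necessary. Whenever the leading mode is localized, its eigenvalue converges to that edge. Equation (20) shows that a theory valid across network models must use more than the degree sequence.

These results concern fixed degree distributions as $N\to\infty$, whereas Ref. [4] approximates at large mean degree. The slow convergence in Theorem 3 means that small simulations need not be close to our limits.

Several questions remain. The condition $\mathcal R<1$ is sufficient for the absence of an outlier, and we have not located the delocalized outlier when one exists. On Barabási–Albert networks with $m\xi^2>1$, Theorem 4 gives only an upper bound. Couplings of mixed sign, and Jacobians at the exact nonlinear fixed point, are outside our results.

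## Appendix A: Configuration model estimates

The following estimates use standard exploration arguments, as in [20]. A *cluster* is a component of the subgraph induced by the active nodes. Put $\ell=\lfloor\ln N/(10\ln\Delta)\rfloor$.

**Lemma A.** *Each of the following holds whp.*

*(a) A given tree with $n\le c\ln N$ nodes, each labelled by an active degree at least as large as its degree in the tree, has at least $e^{-Cn}N$ disjoint, mutually non-adjacent copies.*

*(b) Given $\eta\in(0,1)$, for a suitable fixed $\delta>0$, every $S\subset G'$ with $|S|\le\delta N$ has $E(S)\le(1+\eta)|S|$.*

*(c) Every ball of radius $\ell$ in $G'$ contains at most one cycle, and all but $o(N)$ of these balls are trees.*

*(d) Under (13), every cluster has at most $C\ln N$ nodes and at most one cycle. For fixed $n$, at most $Ce^{-cn}N$ nodes lie in clusters of size at least $n$.*

*Proof.* (a) Make $\lfloor c_0N/n\rfloor$ trials, with $c_0$ small. Each starts at an untouched node of the required degree, reveals the pairings prescribed by the tree, and stops at the first mismatch. At most $c_0N$ nodes are ever touched. So each pairing reaches an untouched node of the required degree $d$ with conditional probability at least $q_d/2$.

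The number of successes dominates a binomial variable with success probability $e^{-Cn}$. Its mean is at least $\sqrt N$ if $c$ is small, so whp it exceeds half its mean. Each copy is adjacent to at most $Dn$ others. A greedy selection keeps a fraction $1/(Dn+1)$.

(b) Reveal the at most $\Delta n$ pairings of a set of $n\le\delta N$ nodes. For small $\delta$, each is internal with conditional probability at most $2\Delta n/N$. The expected number of violating sets is at most

$$\sum_{1\le n\le\delta N}\binom Nn2^{\Delta n}\Big(\frac{2\Delta n}N\Big)^{(1+\eta)n}\le\sum_{1\le n\le\delta N}\big[C(n/N)^\eta\big]^n,$$

which is $o(1)$ for small $\delta$.

(c) Exploring a ball reveals $O(N^{0.1})$ pairings. Each closes a cycle with conditional probability $O(N^{-0.9})$. One cycle has probability $O(N^{-0.8})$, and two have probability $O(N^{-1.6})$. Apply Markov's inequality and a union bound.

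(d) Explore a cluster one half-edge at a time. By (13), for the first $O(\ln N)$ steps the number of open half-edges has bounded increments and drift at most $-c$. Azuma's inequality bounds the probability of reaching $n=O(\ln N)$ nodes by $Ce^{-cn}$. Two cycles within $O(\ln N)$ steps have probability $O(N^{-2}\ln^4N)$. Union bounds prove the first sentence.

The count in the second sentence has mean at most $Ce^{-cn}N$. Switching two pairs changes it by $O(n)$, so Azuma's inequality concentrates it to within $o(N)$. ∎

## Appendix B: Non-backtracking walks

**Lemma B.** *If $\sigma<1$ and $\hat{\mathcal R}<1$, then whp $\max_uW_\ell(u)=o(1)$.*

*Proof.* Fix a half-edge $u$ at a non-hub node $j$. Explore breadth-first from $j$ to depth $\ell$. Never leave through $u$, and never enter a hub or a node already seen. Give each discovered node $i$ the weight $\pi_i$, the product of $\hat\sigma$ along its tree path, including both ends. Set

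$$X_n(u)=\sum_{i\text{ in generation }n}\pi_i(d_i-1).$$

Walks of length $n+1$ down this tree have total weight at most $X_n(u)$.

Each of the $d_i-1$ outgoing half-edges of a node in generation $n$ contributes $\pi_iY$ to $X_{n+1}$. Here $Y=(d-1)\hat\sigma_d$ if the half-edge discovers a node of degree $d$, and $Y=0$ otherwise. We have $0\le Y\le\Delta$, and the conditional mean of $Y$ is at most $\hat{\mathcal R}+o(1)$.

Fix $\vartheta$ with $\max(\sigma,\hat{\mathcal R})<\vartheta<1$. There is $t_0>0$ such that, conditionally, $\mathbb Ee^{tY}\le e^{\vartheta t}$ for $0\le t\le t_0$. Since $\pi_i\le\sigma^{n+1}$, we may take $t=t_0\pi_i/\vartheta^{n+1}$ for each half-edge in turn. It follows that $\exp(t_0X_n/\vartheta^n)$ is a supermartingale. As $X_0\le\Delta$, Markov's inequality and a union bound give, whp,

$$X_n(u)\le C\vartheta^n\ln N\qquad\text{for all }u\text{ and all }n<\ell.\tag{B1}$$

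The walks counted by $W_\ell(u)$ stay in the ball of radius $\ell$ about $j$, which has at most one cycle by Lemma A(c). A walk using no cycle edge is the only path in the ball between its endpoints. It therefore lies in the exploration tree, and such walks contribute at most $X_{\ell-1}(u)$.

Any other walk follows the unique path to the cycle, goes around in one direction, and cannot return once it has left. If its last cycle step is step $t$, there are at most two choices for its first $t$ steps, each of weight at most $\sigma^t$. The remainder lies in the exploration tree of the half-edge through which step $t$ arrives. By (B1), these remainders have total weight at most $C\vartheta^{\ell-t}\ln N$. Summing over $t$ gives

$$W_\ell(u)\le C\ell\,\vartheta^\ell\ln N=o(1).\qquad∎$$

## Appendix C: Proof of Theorem 3

We work on the event that (12) and Lemma A(d) hold.

*Reduction to clusters.* Write $\psi=\psi^{\rm a}+\psi^{\rm i}$ for the active and inactive parts. Since $d\le z_d/\sigma$, inequality (12) gives

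$$Q(\psi^{\rm i})\le\sum_{i\text{ inactive}}(z_i+d_i)\psi_i^2\le CQ(\psi).$$

Positivity of $Q$ gives $Q(\psi^{\rm a})\le2Q(\psi)+2Q(\psi^{\rm i})$. Also $z_dw_d=\lambda_*-a_d\ge c$ for all $d$. Therefore

$$Q(\psi^{\rm a})+\sum_{i\text{ inactive}}v_i^2\le CQ(\psi).\tag{C1}$$

The first term is a sum of contributions from separate clusters.

*A sum of squares.* Orient each tree cluster away from a leaf. In a cluster with a cycle, orient the cycle cyclically and all other edges away from it. Every node then has at most one parent, and a node of degree $d$ has at most $d-1$ children. Add dummy children until it has exactly $d-1$. Treat each dummy as a node of degree $D$, with $D-1$ dummy children of its own.

Extend vectors by zero to the dummies. Define $(T\phi)_i=\sigma\phi_{\mathrm{parent}(i)}$, with value zero if $i$ has no parent. Then

$$\|T\phi\|^2=\sum_i\alpha_i\phi_i^2,\qquad\sigma Q(\phi)=\|\phi-T\phi\|^2.\tag{C2}$$

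The second identity holds for $\phi$ supported on active nodes, where $\sigma Q$ is a Bethe Hessian.

*Minimal volume.* We claim that for small $\varepsilon$, a nonzero $\phi$ supported on $n$ active nodes satisfies

$$Q(\phi)\le\varepsilon\|\phi\|^2\quad\Longrightarrow\quad n\ge V(C\varepsilon).\tag{C3}$$

Since $Q(|\phi|)\le Q(\phi)$, we may assume $\phi\ge0$ and $\|\phi\|=1$. Put $\theta=\sqrt\varepsilon$, so that $\|\phi-T\phi\|\le\theta$. Evaluating at a node where $\phi$ attains its maximum $\phi_\infty$ gives

$$\phi_\infty\le\theta/(1-\sigma).\tag{C4}$$

Cut $\phi$ at geometrically spaced heights:

$$\phi^{+,j}=(\phi-\phi_\infty\sigma^j)_+,\qquad\phi^{-,j}=\min(\phi,\phi_\infty\sigma^j).$$

The vector $T\phi^{\pm,j}$ is the corresponding cut of $T\phi$ at height $\phi_\infty\sigma^{j+1}$. Both cuts are 1-Lipschitz, so $\|\phi^{\pm,j+1}-T\phi^{\pm,j}\|\le\theta$. By (C2),

$$\|\phi^{+,j+1}\|\le\sqrt{\alpha_D}\,\|\phi^{+,j}\|+\theta,\qquad\|\phi^{-,j+1}\|\ge\sqrt{\alpha_k}\,\|\phi^{-,j}\|-\theta.\tag{C5}$$

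We also have $\phi^{+,0}=0$, and

$$1-\|\phi^{+,j}\|\le\|\phi^{-,j}\|\le\sqrt n\,\phi_\infty\sigma^j.\tag{C6}$$

At a pure edge, take $R=\lfloor1/(2\theta)\rfloor$. Then $\|\phi^{+,R}\|\le1/2$. So (C6) gives $n\ge\sigma^{-2R}/4$, which proves (C3).

At an interfacial edge, take the largest integers $R,L$ with

$$\theta\alpha_D^{R/2}\le\tfrac12(\sqrt{\alpha_D}-1),\qquad\theta\le\tfrac14(1-\sqrt{\alpha_k})\,\alpha_k^{L/2}.$$

Then $\alpha_D^{-R}\asymp\alpha_k^L\asymp\varepsilon$. The first recursion in (C5) gives $\|\phi^{+,R}\|\le1/2$, and hence $\|\phi^{-,R}\|\ge1/2$. The second gives $\|\phi^{-,R+L}\|\ge\alpha_k^{L/2}/4$. By (C4) and (C6),

$$n\ge c\,\varepsilon^{-1}\alpha_k^L\sigma^{-2(R+L)}\asymp(D-1)^R(k-1)^L\asymp\varepsilon^{-\zeta}.$$

This proves (C3).

Conversely, a droplet with at most $V(c\varepsilon)$ nodes achieves $Q(\psi)\le\varepsilon\|\psi\|^2$. At an interfacial edge, use (10) with $\alpha_D^{-R}\asymp\alpha_k^L\asymp\varepsilon$. Because $k\ge3$, the droplet has $O((D-1)^R(k-1)^L)$ nodes. At a pure edge, use (9) with $f_n=\min(n,H-n)$. The quotient is then $O(H^{-2})$, and there are at most $(D-1)^{H+1}$ nodes.

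*Part (i).* Lemma A(a) plants droplets with up to $c\ln N$ nodes, which gives the upper bound on $\varepsilon_N$. For a leading eigenvector, $Q(\psi)=\varepsilon_N$. By (C1), $\|\psi^{\rm a}\|\asymp1$, and some cluster has Rayleigh quotient at most $C\varepsilon_N$. Thus $V(C\varepsilon_N)\le C\ln N$ by (C3) and Lemma A(d). This is the lower bound.

*Part (ii).* The lower bound follows from Lemma A(a) and the droplets just constructed. For the upper bound, fix a large constant $C_1$. By (C1) and (C3), every $v$ that vanishes on all clusters of size at least $V(C_1\varepsilon)$ satisfies $Q(\psi)\ge\varepsilon\|v\|^2$. By the min–max principle, the number of eigenvalues above $\lambda_*-\varepsilon$ is at most the number of nodes in those clusters. Apply Lemma A(d).

*Part (iii).* We may take $v\ge0$. Put $\phi=\psi^{\rm a}/\|\psi^{\rm a}\|$. By (C1), both $Q(\phi)$ and the total inactive weight are at most $C\varepsilon_N$. With (C4), this bounds the weight of every node.

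Clusters on which $\phi$ has Rayleigh quotient above $\sqrt{\varepsilon_N}$ carry total weight $O(\sqrt{\varepsilon_N})$. The other clusters in its support have diverging size by (C3). By Lemma A(d), they contain $o(N)$ nodes in total.

*Part (iv).* Since $\|\phi-T\phi\|\to0$, identity (C2) gives $\sum_i(\alpha_i-1)\phi_i^2\to0$. Equivalently,

$$w_D(\alpha_D-1)P_D-w_k(1-\alpha_k)P_k\to0.$$

Together with $P_k+P_D\to1$, this gives the stated ratio.

For fixed $r$, we also have $\|\phi-T^r\phi\|\to0$. Let $S_k$ and $S_D$ be the nodes of degree $k$ and $D$, respectively, at distance greater than $r$ from every $k$–$D$ link.

The first $r$ ancestors of a node in $S_k$, as far as they exist, all have degree $k$. So any node is the $r$th ancestor of at most $(k-1)^r$ members of $S_k$. Hence

$$\sum_{i\in S_k}\phi_i^2=\sum_{i\in S_k}(T^r\phi)_i^2+o(1)\le\alpha_k^r+o(1).$$

Every node in $S_D$ is the $r$th ancestor of exactly $(D-1)^r$ nodes, counting dummies. Hence

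$$\alpha_D^r\sum_{i\in S_D}\phi_i^2\le\|T^r\phi\|^2=1+o(1).$$

Since $v_i^2\le C\phi_i^2$ on active nodes, the proof is complete. ∎

## Appendix D: Preferential attachment

**Lemma D.** *Almost surely, every seed degree tends to infinity. For each $H$, the number $Y_t^H$ of clean trees of height $H$ in the $t$-node network almost surely satisfies $\liminf_t Y_t^H/t\ge c_H$, for a constant $c_H>0$.*

*Proof.* At time $t$, the total degree lies between $mt$ and $2mt$, and every degree is below $t$. So $m$ independent degree-biased draws are distinct with probability at least $m^{-m}$, whatever the first draw is. A given seed node is thus chosen with probability at least $c/t$. The conditional Borel–Cantelli lemma proves the first claim. Likewise, a given node of degree at most $m+1$ is chosen with probability at most $C/t$.

We prove the second claim by induction on $H$, with constants depending on $H$. A clean tree is destroyed only when one of its nodes is chosen. Each step therefore destroys at most $m$ of them, and at most $CY_t^H/t$ in conditional expectation. Each step creates at most one.

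For $H=0$, every new node creates a clean tree. For $H\ge1$, the new node creates one if it chooses the roots of $m$ distinct clean trees of height $H-1$. By induction, this eventually has conditional probability at least $c$. Thus, for all large $t$,

$$\mathbb E\big[Y^H_{t+1}-Y^H_t\mid\text{history}\big]\ge c-CY_t^H/t.$$

The increments are bounded, so the martingale part of $Y_t^H$ is almost surely $o(t)$.

Let $s$ be the last time in $[t/2,t]$ at which $Y_s^H\ge cs/(2C)$, or let $s=\lceil t/2\rceil$ if there is none. After time $s$ the drift is at least $c/2$. In either case,

$$Y_t^H\ge Y_s^H+\frac c2(t-s)-o(t)\ge\frac c4\min(1,1/C)\,t-o(t).\qquad∎$$
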